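\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}[1]{\operatorname{P}\left\{#1\right\}}
\newcommand{\er}{\mathrm{e}}
\renewcommand{\j}{\mathrm{j}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Null}{\operatorname{Null}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\B}{\bm{B}} \newcommand{\Cm}{\bm{C}} \newcommand{\I}{\bm{I}}
\newcommand{\X}{\bm{X}} \newcommand{\Y}{\bm{Y}} \newcommand{\Z}{\bm{Z}}
\newcommand{\Xt}{\tilde{\bm{X}}} \newcommand{\Gm}{\bm{\Gamma}}
\newcommand{\hh}{\bm{h}} \newcommand{\mm}{\bm{m}} \newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}} \newcommand{\ww}{\bm{w}} \newcommand{\ch}{\hat{\bm{c}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
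\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{One Code for All Messages:\\ The Limits of Blind Deconvolution by Nuclear Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahmed, Recht and Romberg showed that nuclear norm minimization separates a spectrally flat channel with $K$ taps from a Gaussian codeword carrying $N$ real numbers, given their circular convolution of length $L\gtrsim (K+N)\log^3L$. Their guarantee is for a message and a channel that are fixed before the code is drawn. We study how long the code must be if this program is to succeed on every message.

For consecutive taps, we prove that \emph{every} linear code needs $L\gtrsim KN/\log K$, even when the channel is one particular pure delay. This is within a logarithm of the $KN$ samples that determine an arbitrary lifted matrix. For the Gaussian code with $K\leq N$, we find the exact location of the transition. Recovery of all messages, over all channels whose spectral peak-to-average power ratio is at most $\mu^2$, has a sharp threshold at $L=(\pi+o(1))KN/\log(K/\mu^2)$ as $K/\mu^2\to\infty$.

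The obstruction depends on where the taps are. When the $K$ known delays are drawn at random, a Gaussian code with $L\gtrsim\mu^2(K+N)\log^3L$ serves all messages and all such channels at once, with high probability.
\end{abstract}

\section{Introduction}

This paper is about the order of the quantifiers in convex blind deconvolution. A receiver sees the circular convolution $\bm{y}=\ww*\bm{x}\in\R^L$ of a channel response and a codeword,
\[
	\ww=\B\hh,\quad \hh\in\R^K,\qquad\qquad \bm{x}=\Cm\mm,\quad \mm\in\R^N,
\]
where the real matrices $\B$ and $\Cm$ are known and $\B$ has orthonormal columns. Ahmed, Recht and Romberg \cite{ARR} proved that, for each incoherent pair $(\hh,\mm)$, a semidefinite program recovers the pair for most codes $\Cm$ of length nearly linear in $K+N$.

A code is chosen once and then used for many messages, so one would like a single $\Cm$ that works for all of them. Such uniform guarantees are available at the optimal order in sparse error correction \cite{CT} and in phase retrieval \cite{CL}. We will show that for short channels there is no comparable strengthening of \cite{ARR}, however the code is designed. We then locate the true threshold for the Gaussian code, and show that the strengthening does hold when the delays are scattered at random.

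\subsection{Notations}

Matrices and vectors are bold, and vectors are indexed from zero. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The plain letters $C$ and $c$ are positive absolute constants that may change between occurrences. Logarithms are natural. We assume $K,N<L$ throughout, and set
\[
	s=\frac{KN}{L}\leq\min(K,N).
\]
The frequency response of $\uu\in\R^K$ is $U(\omega)=\sum_t(\B\uu)[t]\,\er^{-\j\omega t}$, and $H$ is that of $\hh$. For $\ww\in\R^L$ we put $W(\omega)=\sum_tw[t]\er^{-\j\omega t}$. The frequency grid is $\omega_\ell=2\pi\ell/L$, $\ell\in\mathbb{Z}_L$. Distances between frequencies, or between their indices, are measured around the circle.

\subsection{Matrix observations and the convex relaxation}

Let $\cA:\R^{K\times N}\to\R^L$ be the linear map with $\cA(\uu\vv^T)=(\B\uu)*(\Cm\vv)$. The program of \cite{ARR} is
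\begin{equation}
	\label{eq:nn}
	\min_{\X}~\|\X\|_*\quad\text{subject to}\quad\cA(\X)=\cA(\hh\mm^T).
\end{equation}
(There the constraint is written in the Fourier domain, which makes no difference.) We say that $\hh\mm^T$ is \emph{recovered} when it is the only solution. The flatness of a nonzero channel is measured by
\[
	\mu_h=\max_\ell|H(\omega_\ell)|\,/\,\|\hh\|_2~\geq~1 .
\]
The \emph{Gaussian code} has independent $\mathrm{Normal}(0,1/L)$ entries. By \emph{short channels} we mean that $\B$ consists of the first $K$ columns of the identity. In that case $\mu_h^2\leq K$, and \cite[Theorem~1]{ARR} states, under side conditions on how $L$ splits into blocks, that the Gaussian code recovers a fixed $\hh\mm^T$ with probability $1-O(L^{1-\alpha})$ when
\begin{equation}
	\label{eq:arr}
	L~\geq~C\alpha\,\max(K,\mu_h^2N)\log^3L .
\end{equation}

\subsection{Main results}

Our first theorem makes no assumption on the code, which may be random, structured or badly conditioned. Let $\hh_\star$ be the standard basis vector with index $2\lfloor (K-1)/4\rfloor$. This is a pure delay near the middle of the window, and it has $\mu_h=1$.

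\begin{thm}
	\label{th:every}
	Consider short channels, and let $\Cm$ be any real $L\times N$ matrix.
	\begin{enumerate}
	\item[(a)] Let $1\leq\mu\leq\sqrt K$ and $L\leq cKN/\log(2K/\mu^2)$. There are unit vectors $\hh,\mm$ with $\mu_h\leq\mu$ for which every solution $\Xt$ of \eqref{eq:nn} obeys
	\[
		\|\Xt-\hh\mm^T\|~\geq~c\,\min\big(1,\mu\sqrt{N/L}\big).
	\]
	When $\mu=1$ we can take $\hh=\hh_\star$.
	\item[(b)] Let $L\leq cKN/\log(2K)$, and draw $\mm$ uniformly from the unit sphere. Then $\hh_\star\mm^T$ fails to be recovered with probability at least
	\[
		\exp\Big(-C\,\frac{L}{K}\,\log(2K)\,\log\frac{2L}{N}\Big).
	\]
	\item[(c)] If $L\leq cKN/\log^2(2KN)$, then $\hh_\star\mm^T$ is not recovered for some nonzero $\mm\in\{-1,0,1\}^N$.
	\item[(d)] If $L\leq cKN$, there is a unit vector $\mm$ such that $\hh\mm^T$ is recovered for at most a fraction $C\sqrt K\,\er^{-cs}$ of the unit vectors $\hh$.
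	\end{enumerate}
\end{thm}

For comparison, when $L=KN$ a code made of impulses spaced $K$ apart makes $\cA$ injective. So if all messages are to be served, the nuclear norm saves at most a logarithmic factor over linear inversion. Our second theorem shows that the Gaussian code does achieve this saving, and identifies the constant.

\begin{thm}
	\label{th:sharp}
	Consider short channels and the Gaussian code, with $K\leq N$. Let $\mu\geq1$, and suppose that $R=K/\mu^2$ exceeds a sufficiently large absolute constant. The following hold with probability at least $1-\exp(-cN/\log^2N)$.
	\begin{enumerate}
	\item[(a)] If $\displaystyle L\geq\frac{\pi KN}{\log R-6\log\log R}$, then every $\hh\mm^T$ with $\mu_h\leq\mu$ is recovered.
	\item[(b)] If $\displaystyle L\leq\frac{\pi KN}{\log R+2\log\log R}$, then some $\hh\mm^T$ with $\mu_h\leq\mu$ is not recovered.
	\end{enumerate}
\end{thm}

The third theorem allows any channel subspace. It involves the parameter
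\[
	\kappa=\min_{\|\uu\|_2=1}~\frac1L\sum_{\ell}|U(\omega_\ell)|,
\]
which is small when the subspace contains a filter concentrated on few frequencies.

\begin{thm}
	\label{th:general}
	Let $\B$ be any fixed matrix with orthonormal columns, and let $\Cm$ be the Gaussian code. With probability at least $1-\er^{-(K+N)}$, the following hold for all unit vectors $\hh,\mm$ simultaneously.
	\begin{enumerate}
	\item[(a)] Every solution of \eqref{eq:nn} obeys $\|\Xt-\hh\mm^T\|_*\leq C\mu_h\sqrt{(K+N)/L}$.
	\item[(b)] If $L\geq C\mu_h^2(K+N)/\kappa^2$, then $\hh\mm^T$ is recovered.
	\end{enumerate}
\end{thm}

Part (a) matches Theorem~\ref{th:every}(a). For short channels, the Gaussian code and $K\leq N$, the worst error over unit pairs with $\mu_h\leq\mu$ has order exactly $\mu\sqrt{N/L}$ in the whole range $\mu^2N\leq L\leq cKN/\log(2K/\mu^2)$. Part (b) has the following consequence.

\begin{cor}
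	\label{cor:random}
	Let $\B$ consist of $K$ distinct columns of the identity chosen uniformly at random, and let $\Cm$ be an independent Gaussian code. With probability at least $1-\er^{-(K+N)}-C/L$, every $\hh\mm^T$ with $L\geq C\mu_h^2(K+N)\log^3L$ is recovered.
\end{cor}

\subsection{Relationship to restricted isometries and identifiability}

The usual route to a uniform guarantee is the restricted isometry property \cite{RFP}. Whether $\cA$ has such a property on rank-one matrices was left for investigation in \cite[Section~3]{ARR}. For short channels it fails unless $L\geq cKN$. Changing the code, preconditioning the observations, or changing the norm does not help.

\begin{cor}
	\label{cor:rip}
	For short channels, any code, and any seminorm $\|\cdot\|_\circ$ on $\R^L$,
	\[
		\min_{\|\uu\|_2=\|\vv\|_2=1}\|\cA(\uu\vv^T)\|_\circ~\leq~C\er^{-cKN/L}\max_{\|\uu\|_2=\|\vv\|_2=1}\|\cA(\uu\vv^T)\|_\circ .
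	\]
\end{cor}

The failures above occur even when the observations determine the answer. For short channels and $L\geq3K+2N$, almost every code makes $\cA$ injective on rank-one matrices, by a dimension count like those in \cite{LLB,KK}. Indeed, a nonzero short filter has at most $K-1$ zeros on the grid, so for $\Z\neq\bm0$ the equation $\cA(\Z)=\bm0$ imposes at least $L-K+1$ independent linear conditions on $\Cm$. The matrices $\Z$ of rank at most two form an algebraic set of dimension at most $2(K+N)$, which is smaller.

\subsection{Application: Multipath channel protection}

In \cite{ARR}, random coding against $K$ reflections is compared with random coding against $K$ corrupted entries \cite{CT}. The latter protects every message. Theorem~\ref{th:every} shows that this part of the analogy breaks down for consecutive delays, even over a ternary alphabet, and Corollary~\ref{cor:random} shows that it holds for random delays. The experiments in \cite{ARR} use random messages and find essentially the same transition for the two delay models. In the worst case, with $K=N$ and $\mu$ bounded, the required lengths differ by a factor of $K$ up to logarithms.

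Theorem~\ref{th:every}(b) also limits the reliability for a single message. The Gaussian code is invariant under rotations of $\R^N$, so the same lower bound applies to its failure probability at each fixed $\mm\neq\bm0$. For $K=N$, the largest $\alpha$ allowed by \eqref{eq:arr} gives a failure probability of the form $\exp(-cL/(K\log^2L))$. That exponent is therefore optimal up to logarithmic factors.

Our negative results concern the recovery of the pair $(\hh,\mm)$ by \eqref{eq:nn}. They do not rule out other decoders, or the extraction of the message alone from an incorrect solution. The constant $\pi$ is established only for the Gaussian code with $K\leq N$, and we do not determine the best constant over all codes.

\subsection{Other related work}

The analysis of \cite{ARR} has been extended to demixing \cite{LS,JKS}, to nonconvex algorithms \cite{LLSW}, and to sharper noise bounds \cite{CFWY,KKS}. These recovery theorems all fix the signals before drawing the code. Lee and Junge \cite{LJ} obtain isometry-like properties under spectral flatness, in a model where both signals are sparse in random dictionaries.

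The closest work is that of Krahmer and St\"oger \cite{KS}, for the complex Gaussian code. Their Theorem~3.7 is uniform over messages and flat channels, but it is approximate: at zero noise it bounds the Frobenius error by $C\mu\log L\,((K+N)/L)^{1/6}$. In the real model of \cite{ARR}, our Theorem~\ref{th:general}(a) removes the logarithm and raises the exponent to $1/2$, and Theorem~\ref{th:every}(a) shows that a residual error is unavoidable. Their Theorem~3.1 proves instability under noise for a specially designed $\B$, using a rank-one matrix in the null space of $\cA$. We also look at rank-one matrices near the null space, but for the standard short basis, for every code, and without noise.

Several of our ingredients are classical. That an input with a spectral gap identifies a filter poorly is the theme of persistent excitation \cite{Lj}. The constant $\pi$ comes from Dolph's window \cite{Do} in one direction and from the sharp Remez inequality of Tikhonov and Yuditskii \cite{TY} in the other. Null space conditions for the nuclear norm appear in \cite{RXH}, and truncation was used to build uniform dual certificates in \cite{CL}. The pigeonhole step in Theorem~\ref{th:every}(c) is the one in Siegel's lemma.

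\section{Proof of main theorems}

All three theorems rest on how close the null space of $\cA$ comes to a rank-one matrix. Define
\[
	d(\uu,\mm)=\min_{\Z\in\Null(\cA)}\|\uu\mm^T-\Z\|_*,
	\qquad
	\eta=\min_{\|\uu\|_2=\|\mm\|_2=1}d(\uu,\mm)~\leq~1 .
\]
By duality,
\begin{equation}
	\label{eq:dual}
	d(\uu,\mm)=\max\{|\uu^T\Y\mm|:~\Y\in\Range(\cA^*),~\|\Y\|\leq1\}.
\end{equation}
We first relate these quantities to failure and success. We then deduce the theorems from four lemmas, which are stated in Section~\ref{sec:key} and proved in Section~\ref{sec:proofs}.

\subsection{Conditions for failure and for success}

\begin{prop}
	\label{prop:fail}
	For unit vectors $\hh,\mm,\uu$, every solution of \eqref{eq:nn} obeys
	\[
		\|\Xt-\hh\mm^T\|~\geq~\tfrac12\big(|\ip{\hh}{\uu}|-d(\uu,\mm)\big).
	\]
\end{prop}
\begin{proof}
	By optimality, some $\Y\in\Range(\cA^*)$ is a subgradient of the nuclear norm at $\Xt$. Thus $\|\Y\|\leq1$, and $\Y$ maps each right singular vector of $\Xt$ with nonzero singular value to the corresponding left one, while $\Y^T$ does the reverse. It follows that $\Xt=\Y\Xt^T\Y$. With $\Z=\Xt-\hh\mm^T$,
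	\[
		\ip{\hh}{\uu}+\uu^T\Z\mm=\uu^T\Xt\mm=(\uu^T\Y\mm)(\hh^T\Y\mm)+\uu^T\Y\Z^T\Y\mm .
	\]
	Now \eqref{eq:dual} gives $|\ip{\hh}{\uu}|\leq d(\uu,\mm)+2\|\Z\|$.
\end{proof}

\begin{prop}
	\label{prop:success}
	Let $\hh,\mm$ be unit vectors, and suppose that $\|\Z^T\hh\|_2\leq\delta\|\Z\|_*$ for all $\Z\in\Null(\cA)$. Then every solution of \eqref{eq:nn} obeys $\|\Xt-\hh\mm^T\|_*\leq8\delta$. If also $\eta>4\delta$, then $\hh\mm^T$ is recovered.
\end{prop}
\begin{proof}
	Suppose that $\Z=\Xt-\hh\mm^T\neq\bm0$. We must show that $\|\Z\|_*\leq8\delta$ and $\eta\leq4\delta$. Since $\|\Z\|_*\leq2$ and $\eta\leq1$, we may assume $\delta<1/4$. Put $\Z_\perp=(\I-\hh\hh^T)\Z(\I-\mm\mm^T)$. The subgradient inequality
	\[
		1\geq\|\Xt\|_*\geq1+\hh^T\Z\mm+\|\Z_\perp\|_*
	\]
	shows that $\|\Z_\perp\|_*\leq\delta\|\Z\|_*$. With $\uu=\Z\mm$,
	\[
		\|\Z-\uu\mm^T\|_*=\|\hh\hh^T\Z(\I-\mm\mm^T)+\Z_\perp\|_*\leq2\delta\|\Z\|_* .
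	\]
	Hence $\|\uu\|_2\geq\|\Z\|_*/2$, and dividing by $\|\uu\|_2$ gives $\eta\leq4\delta$. Finally, $\|\hh+\uu\|_2=\|\Xt\mm\|_2\leq1$, so
	$\|\Z\|_*^2/4\leq\|\uu\|_2^2\leq-2\ip{\hh}{\uu}\leq2\delta\|\Z\|_*$.
\end{proof}

\subsection{Theorem~\ref{th:every}: Every code has bad messages}

For each integer $2\leq n\leq s/2688$, Lemma~\ref{lm:every} gives a unit filter $\uu$ and a subspace $\cM\subset\R^N$ such that $d(\uu,\mm)\leq40\cdot2^{-n}$ for all unit $\mm\in\cM$. By shrinking $\cM$, we may take its codimension to be exactly $p=\lfloor1344\,nL/K\rfloor\leq N/2$. In each part below, taking $c$ small in the hypothesis makes our choice of $n$ admissible.

For (a), take $n=\lfloor s/2688\rfloor$ and any unit $\mm\in\cM$. The lemma supplies $\hh$ with $\mu_h\leq\mu$ and
\[
	\ip{\hh}{\uu}~\geq~\tfrac12\min\big(1,\mu\sqrt{n/K}\big)~\geq~\frac{\mu}{2\sqrt K}.
\]
Since $s\geq c^{-1}\log(2K/\mu^2)$, we have $40\cdot2^{-n}\leq\mu/(4\sqrt K)$. By Proposition~\ref{prop:fail}, the error is at least $\ip{\hh}{\uu}/4$. It remains to note that $n/K\geq cN/L$.

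For (d), use the same $n$ and $\mm$. By Proposition~\ref{prop:fail}, recovery requires $|\ip{\hh}{\uu}|\leq40\cdot2^{-n}$. For uniform $\hh$, the density of $\ip{\hh}{\uu}$ is at most $\sqrt K$, and (d) follows.

The same choice shows that $\eta\leq C\er^{-cs}$, a bound which is trivial for bounded $s$. For a pair attaining $\eta$, we have $\cA(\uu\mm^T)=\cA(\bm{E})$ with $\|\bm{E}\|_*=\eta$. Expanding $\bm{E}$ in its singular vectors gives, for any seminorm,
\begin{equation}
	\label{eq:ratio}
	\min\|\cA(\uu\vv^T)\|_\circ~\leq~\eta\,\max\|\cA(\uu\vv^T)\|_\circ,
\end{equation}
where both extrema are over unit vectors. This proves Corollary~\ref{cor:rip}.

For (b) and (c), take $n=\lceil\log_2(320\sqrt K)\rceil$ and $\tau=\frac14\sqrt{n/K}$. Then $40\cdot2^{-n}\leq\tau/2$ and $\ip{\hh_\star}{\uu}\geq2\tau$. As $d(\uu,\cdot)$ is a seminorm dominated by $\|\cdot\|_2$, every unit $\mm$ obeys $d(\uu,\mm)\leq\tau/2+\dist(\mm,\cM)$. By Proposition~\ref{prop:fail}, $\hh_\star\mm^T$ is not recovered whenever $\mm\neq\bm0$ and
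\begin{equation}
	\label{eq:tube}
	\dist(\mm,\cM)\leq\tau\|\mm\|_2 .
\end{equation}

For (b), we may take $\mm$ to be standard Gaussian. Its component in $\cM$ has norm at least $\sqrt N/4$ with probability at least $1/2$. Then \eqref{eq:tube} holds if each of its $p$ coordinates in $\cM^\perp$ has magnitude at most $\frac{\tau}{4}\sqrt{N/p}$, and this level is at least $c\sqrt{N/L}$. By independence, \eqref{eq:tube} has probability at least $\frac12(c\sqrt{N/L})^{p}$. Since $p\leq C(L/K)\log(2K)$, this is the claimed bound.

For (c), project $\{0,1\}^N$ onto $\cM^\perp$. The images lie in a ball of radius $\sqrt N$, which is covered by $(5\sqrt N/\tau)^p$ balls of radius $\tau/2$. The hypothesis gives
\[
	p\log(5\sqrt N/\tau)\leq C(N/s)\log^2(2KN)<N\log2 .
\]
So two distinct points fall in the same ball. Their difference is a ternary vector of norm at least one, and it satisfies \eqref{eq:tube}. \qed

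\subsection{Theorem~\ref{th:sharp}: The threshold}

In (a), the hypothesis reads $\pi s\leq\log R-6\log\log R$. Lemma~\ref{lm:cert} shows that for all unit $\hh$ with $\mu_h\leq\mu$, Proposition~\ref{prop:success} applies with
\[
	\delta=C\mu\sqrt{N/L}=C\sqrt{s/R}\leq C\sqrt{\log R}\,/\sqrt R .
\]
Lemma~\ref{lm:lower} gives $\eta\geq c(1+s)^{-2}\er^{-\pi s/2}\geq c\log R/\sqrt R$. Thus $\eta>4\delta$ when $R$ is large.

In (b), the hypothesis reads $\pi s\geq\log R+2\log\log R$. Lemma~\ref{lm:upper} provides unit vectors $\uu,\mm$ with
\[
	d(\uu,\mm)\leq C\sqrt s\,\er^{-\pi s/2}\leq C/\sqrt{R\log R}.
\]
Let $\hh$ be the normalized restriction of $\uu$ to its $\lfloor\mu^2\rfloor$ entries of largest magnitude. Then $\mu_h\leq\|\hh\|_1\leq\mu$ and $\ip{\hh}{\uu}\geq\sqrt{\lfloor\mu^2\rfloor/K}\geq1/\sqrt{2R}$. For large $R$, Proposition~\ref{prop:fail} shows that $\hh\mm^T$ is not a solution.

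The stated probability follows from those in the lemmas, because $N\geq R$ is large and $L\leq N^2$ in case (b). \qed

\subsection{Theorem~\ref{th:general}: General channel subspaces}

By Lemma~\ref{lm:cert}, Proposition~\ref{prop:success} applies to every unit $\hh$ with $\delta=2\mu_h\delta_0$, where $\delta_0=C\sqrt{(K+N)/L}$. This gives (a). The lemma also gives $\eta\geq\kappa/2-2\delta_0$, which exceeds $4\delta$ once $\kappa>20\mu_h\delta_0$. This gives (b).

Corollary~\ref{cor:random} is vacuous unless $K\leq L/32$. In that case it follows from (b) and the bound $\kappa^2\geq c/\log^3L$ of Lemma~\ref{lm:kappa}. \qed

\subsection{Key lemmas}
\label{sec:key}

The first lemma is deterministic. Its proof uses only that the null space is cut out by $L$ linear equations and is preserved by filtering.

\begin{lem}[Almost rank-one null vectors]
	\label{lm:every}
	Consider short channels and any code, and let $n$ be an integer with $2\leq n\leq s/2688$. There are a unit vector $\uu\in\R^K$ and a subspace $\cM\subset\R^N$ of codimension at most $1344\,nL/K$ such that
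	\[
		d(\uu,\mm)\leq40\cdot2^{-n}\quad\text{for all unit }\mm\in\cM .
	\]
	For each $\mu\geq1$ there is a unit $\hh$ with $\mu_h\leq\mu$ and $\ip{\hh}{\uu}\geq\frac12\min(1,\mu\sqrt{n/K})$. For $\mu=1$ it is $\hh_\star$.
\end{lem}

The next two lemmas determine $\eta$ for the Gaussian code up to a power of $s$, in the range that matters for Theorem~\ref{th:sharp}.

\begin{lem}[Upper bound on $\eta$]
	\label{lm:upper}
	Consider short channels and the Gaussian code, with $s\geq C$. With probability at least $1-2L\er^{-N/32}$, we have $\eta\leq C\sqrt s\,\er^{-\pi s/2}$.
\end{lem}

\begin{lem}[Lower bound on $\eta$]
	\label{lm:lower}
	Consider short channels and the Gaussian code, with $C\leq K\leq N$ and $\pi s\leq\log K$. With probability at least $1-\exp(-cN/\log^2N)$, we have $\eta\geq c(1+s)^{-2}\er^{-\pi s/2}$.
\end{lem}

The last lemma says that flat channels are nearly orthogonal to the whole null space.

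\begin{lem}[Uniform certificates]
	\label{lm:cert}
	Let $\B$ be any fixed matrix with orthonormal columns, let $\Cm$ be Gaussian, and put $\delta_0=C\sqrt{(K+N)/L}$. With probability at least $1-\er^{-(K+N)}$, we have $\eta\geq\kappa/2-2\delta_0$ and
	\[
		\|\Z^T\hh\|_2\leq2\mu_h\delta_0\|\Z\|_*\quad\text{for all unit }\hh\text{ and all }\Z\in\Null(\cA).
	\]
\end{lem}

\section{Concentration and polynomial inequalities}

We collect the published results that we use. The three parts of the first proposition can be found in \cite{LT}, \cite{DS} and \cite[Lemma~1]{LM}, respectively.

\begin{prop}[Gaussian concentration]
	\label{prop:gauss}
	Let $\bm g$ be a standard Gaussian vector, and let $t\geq0$.
	\begin{enumerate}
	\item[(i)] If $f$ is $1$-Lipschitz, then $\Prob{f(\bm g)>\E f(\bm g)+t}\leq\er^{-t^2/2}$.
	\item[(ii)] For a standard Gaussian $n\times p$ matrix with $n\geq p$, each of the events $\sigma_{\max}>\sqrt n+\sqrt p+t$ and $\sigma_{\min}<\sqrt n-\sqrt p-t$ has probability at most $\er^{-t^2/2}$.
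	\item[(iii)] If all $a_i\geq0$, then $\Prob{\sum_ia_i(g_i^2-1)<-2\|\bm a\|_2\sqrt t}\leq\er^{-t}$.
	\end{enumerate}
\end{prop}

\begin{prop}[Symmetrization and contraction \cite{LT}]
	\label{prop:contract}
	Let the $\epsilon_i$ be independent random signs. For independent integrable processes $\xi_i(\cdot)$, independent of the signs,
	\[
		\E\sup_x\sum_i\big(\xi_i(x)-\E\xi_i(x)\big)\leq2\E\sup_x\sum_i\epsilon_i\xi_i(x).
	\]
	For a bounded set $S\subset\R^n$ and $1$-Lipschitz functions $\varphi_i$ vanishing at zero,
	\[
		\E\sup_{\bm z\in S}\sum_i\epsilon_i\varphi_i(z_i)\leq\E\sup_{\bm z\in S}\sum_i\epsilon_iz_i .
	\]
\end{prop}

We also use the standard facts about nets \cite{Ve}. Every subset of the unit ball of a $p$-dimensional normed space contains an $\varepsilon$-net of itself with at most $(1+2/\varepsilon)^p$ points. The maximum of a seminorm on the unit sphere is at most twice its maximum on a $1/2$-net. The same holds for a bilinear form, or the norm of a bilinear map, with a pair of $1/4$-nets.

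The Chebyshev polynomial $\mathsf T_n$ satisfies $\mathsf T_n(\sec\theta)=\cosh\big(n\int_0^\theta\sec x\,dx\big)$, and so
\begin{equation}
	\label{eq:cheb}
	\tfrac12\er^{n\theta}\leq\mathsf T_n(\sec\theta)\leq\er^{n\tan\theta},\qquad0\leq\theta<\pi/2 .
\end{equation}

\begin{prop}[Sharp Remez inequality {\cite[Theorem~1.2]{TY}}]
	\label{prop:remez}
	Let $0<\theta<2\pi$. If a polynomial of degree at most $n$ has modulus at most $1$ on a subset of the unit circle of measure at least $2\pi-\theta$, then its modulus on the whole circle is at most $\mathsf T_n(\sec(\theta/4))$.
\end{prop}

Finally, let $\Phi_a(\omega)=\big(\frac{\sin(a\omega/2)}{a\sin(\omega/2)}\big)^2$ be the Fej\'er kernel. It is the response of a centered triangular filter with $2a-1$ taps and squared norm at most $1/a$. We have
\begin{equation}
	\label{eq:fejer}
	\Phi_a(\omega)\leq\min\Big(1,\frac{\pi^2}{a^2\omega^2}\Big)\ \text{ for }|\omega|\leq\pi,
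	\qquad
	\Phi_a(\omega)\geq0.4\ \text{ for }|\omega|\leq\pi/a .
\end{equation}

\section{Proof of key lemmas}
\label{sec:proofs}

For the Gaussian lemmas we use the real Fourier basis. Let $\bm F_0$ be the orthogonal matrix whose rows are the normalized cosines and sines at the frequencies $\omega_\ell\in[0,\pi]$. Its rows come in \emph{blocks}, of size two for frequencies in $(0,\pi)$ and of size one otherwise. The matrix $\Gm=\sqrt L\,\bm F_0\Cm$ has independent standard Gaussian rows $\bm\gamma_i$. In this basis, convolution with $\ww$ is a block diagonal matrix $\Delta_{\ww}$, whose block at $\omega_\ell$ is $|W(\omega_\ell)|$ times an orthogonal matrix. Thus
\begin{equation}
	\label{eq:real}
	\bm F_0\,\cA(\uu\vv^T)=L^{-1/2}\Delta_{\B\uu}\Gm\vv,
	\qquad
	\operatorname{trace}(\Delta_{\ww}^T\Delta_{\ww'})=L\ip{\ww}{\ww'} .
\end{equation}

\subsection{Proof of Lemma~\ref{lm:every}}

We find a frequency band that carries only a small share of the $L$ constraints. We then build a null vector that has rank one inside this band, and filter away the rest.

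Call a finitely supported sequence of vectors $\bm z_t\in\R^N$, $t\in\mathbb Z$, \emph{null} if $\sum_t\bm S^t\Cm\bm z_t=\bm0$, where $\bm S$ is the cyclic shift on $\R^L$. We identify such a sequence with the matrix that has rows $\bm z_t^T$. The null sequences supported on $\{0,\ldots,K-1\}$ form $\Null(\cA)$. Convolution with a finitely supported scalar sequence $\bm q$ multiplies the sum on the left by $\sum_tq[t]\bm S^t$. It therefore preserves null sequences, and in particular so does a shift.

Set
\[
	a=\lfloor(K-1)/4\rfloor\geq K/8,\qquad D=2a+1,\qquad r=6n,\qquad\vartheta=10\cdot16^{-n}\leq0.04 .
\]
Index $\R^D$ by $|t|\leq a$, and let $\nu_i=2\pi i/D$ for $|i|\leq a$. We take the window $\bm\phi$ and the functions $p_i(\omega)$ from Lemma~\ref{lm:window}. Products with $\bm\phi$ are pointwise in $t$.

\paragraph{Choosing the band.}
Let $\Pi$ be the orthogonal projector on $\R^{D\times N}$ whose kernel is $\{\bm G:\bm\phi\bm G\text{ is null}\}$. Its trace is at most $L$. Consider the disjoint bands
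\[
	J=\{i:~i_0<|i|\leq i_0+7r\},\qquad i_0=0,\,7r,\,14r,\ldots,\quad i_0+7r\leq a .
\]
There are $\lfloor a/(7r)\rfloor\geq K/(672n)$ of them. Let $\bm P_J$ be the real orthogonal projector of $\R^D$ onto the frequencies $\nu_i$, $i\in J$, and let it act on matrices from the left. These projectors are mutually orthogonal. So we can fix a band for which $\bm P_J\Pi\bm P_J$, as an operator on $\R^{D\times N}$, has trace at most $672\,nL/K$. At most $1344\,nL/K$ of its eigenvalues exceed $1/2$.

Let $I=\{i:i_0+2r<|i|\leq i_0+5r\}$ be the middle of this band, and define the real even vector
\[
	f[t]=\frac1D\sum_{i\in I}\er^{\j\nu_it},\qquad\|\bm f\|_2^2=f[0]=\frac{6r}{D}.
\]
Let $\cM$ be the set of $\mm$ for which $\bm f\mm^T$ is orthogonal to all eigenvectors with eigenvalue above $1/2$. It has the required codimension.

For unit $\mm\in\cM$, the equation $\bm G'-\bm P_J\Pi\bm P_J\bm G'=\bm f\mm^T$ has a solution in the range of $\bm P_J$ with $\|\bm G'\|_F\leq2\|\bm f\|_2$. Then $\bm G=\bm G'-\Pi\bm G'$ satisfies
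\begin{equation}
	\label{eq:G}
	\bm\phi\bm G\text{ is null},\qquad\bm P_J\bm G=\bm f\mm^T,\qquad\|\bm G\|_F\leq2\sqrt{6r/D}.
\end{equation}

\paragraph{Filtering.}
Let $\bm q=\bm\phi\bm f$. Its response is $Q(\omega)=\sum_{i\in I}p_i(\omega)\in[0,1]$. Let $\bm T$ be the matrix of the map $\bm g\mapsto\bm q*(\bm\phi\bm g)$, where the convolution is on $\mathbb Z$, and put $\vv=\bm T\bm f=\bm q*\bm q$. By \eqref{eq:G},
\begin{equation}
	\label{eq:TG}
	\bm T\bm G=\vv\mm^T+\bm T(\I-\bm P_J)\bm G
\end{equation}
is null, and it is supported on $|t|\leq2a$.

The set $I$ is more than $2r$ indices away from the complement of $J$. Every $\omega$ is therefore at distance at least $2\pi r/D$ from all the frequencies in one of these two sets. Lemma~\ref{lm:window} then gives $Q(\omega)\sum_{i\notin J}p_i(\omega)\leq\vartheta$.

The image under $\bm T$ of the unit vector $D^{-1/2}\er^{\j\nu_it}$ has response $\sqrt D\,Qp_i$. Writing $\int$ for the average over the circle, we obtain
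\[
	\|\bm T(\I-\bm P_J)\|_F^2=D\int Q^2\sum_{i\notin J}p_i^2~\leq~D\vartheta\int Q=D\vartheta\,q[0]=6r\vartheta .
\]
So the last term of \eqref{eq:TG} has nuclear norm at most $\|\bm T(\I-\bm P_J)\|_F\|\bm G\|_F\leq12r\sqrt{\vartheta/D}$.

Lemma~\ref{lm:window} also gives $Q(\omega)\geq1-\vartheta$ when $i_0+3r\leq D|\omega|/(2\pi)\leq i_0+4r$. Hence
\[
	\|\vv\|_2^2=\int Q^4\geq(1-\vartheta)^4\,\frac{2r}{D}\geq\frac rD\geq\frac nK .
\]
Now shift all sequences by $2a$, so that they are supported in $\{0,\ldots,K-1\}$, and let $\uu=\vv/\|\vv\|_2$. Then
\[
	d(\uu,\mm)\leq12\sqrt{r\vartheta}=12\sqrt{60n}\;4^{-n}\leq40\cdot2^{-n}.
\]

\paragraph{The channel.}
We have $\ip{\hh_\star}{\vv}=\int Q^2\geq\|\vv\|_2^2$, and the response of $\vv$ has modulus at most one. The vector $\hh_\star+(\mu-1)\vv$ thus has response bounded by $\mu$, and its norm lies between $1$ and $1+\mu\|\vv\|_2$. Its normalization $\hh$ obeys $\mu_h\leq\mu$ and
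\[
	\ip{\hh}{\uu}\geq\frac{\mu\|\vv\|_2}{1+\mu\|\vv\|_2}\geq\tfrac12\min\big(1,\mu\sqrt{n/K}\big).
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lm:upper}}

We pick a message whose codeword has a spectral notch, and a filter that is concentrated in the notch. To use \eqref{eq:dual}, we first show that a bounded $\Y\in\Range(\cA^*)$ has locally bounded coefficients. Note that $K,N\geq s$ are large.

Let $\ch_\ell^T$ be the sum over $t$ of $\er^{-\j\omega_\ell t}$ times the $t$th row of $\Cm$, and put $b=\lfloor N/32\rfloor$. By an \emph{interval} we mean a set $I$ of at most $b$ consecutive elements of $\mathbb Z_L$. The vectors $\ch_\ell$, $\ell\in I\cup(-I)$, are a unitary recombination of at most $2b$ rows of $\Gm$. Apply Proposition~\ref{prop:gauss}(ii) with $t=\sqrt N/4$ to each of the $L$ maximal intervals. With the stated probability,
\begin{equation}
	\label{eq:local}
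	\tfrac12\sqrt N\,\|\bm z\|_2\leq\Big\|\sum_{\ell\in I}z_\ell\ch_\ell\Big\|_2\leq2\sqrt N\,\|\bm z\|_2
	\quad\text{for all intervals }I\text{ and all }\bm z\in\mathbb C^I .
\end{equation}

Given $\ell_0$, we partition $\mathbb Z_L$ into the central interval $\{|\ell-\ell_0|<b/2\}$ and, for each $i\geq1$, at most two intervals of \emph{level} $i$, whose points are at distance at least $ib/2$ from $\ell_0$. By \eqref{eq:fejer},
\begin{equation}
	\label{eq:decay}
	\Phi_a(\omega_\ell-\omega_{\ell_0})\leq C\Big(\frac{L}{aNi}\Big)^2\quad\text{on the intervals of level }i .
\end{equation}

\paragraph{Local size of the coefficients.}
Let $\Y\in\Range(\cA^*)$ with $\|\Y\|\leq1$. By Parseval's identity, there is a $\bm\lambda\in\mathbb C^L$ such that
\[
	\Y^T\uu=\sum_\ell\lambda_\ell U(\omega_\ell)\ch_\ell
\]
for all real $\uu$, and hence for all complex $\uu$. Let $\Lambda$ be the largest $\ell_2$ norm of $\bm\lambda$ on a set of the form $\{|\ell-\ell_0|\leq L/K\}$. An interval is covered by $\lceil bK/L\rceil\leq s$ such sets, so $\bm\lambda$ has norm at most $\sqrt s\Lambda$ on each interval.

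Choose $\ell_0$ attaining $\Lambda$. Its set lies in the central interval, since $L/K=N/s$. Apply $\Y^T$ to the triangular filter with $a=\lfloor K/2\rfloor$, modulated to $\omega_{\ell_0}$. By \eqref{eq:fejer}, \eqref{eq:local} and \eqref{eq:decay},
\[
	a^{-1/2}~\geq~0.2\sqrt N\Lambda-\sum_{i\geq1}\frac{C}{(si)^2}\sqrt{Ns}\,\Lambda~\geq~0.1\sqrt N\Lambda
\]
when $s$ is large. Thus $\Lambda\leq C/\sqrt{KN}$.

\paragraph{The notch.}
The conditions $\ch_\ell^T\mm=0$ for $|\ell|<\lfloor N/2\rfloor$ amount to at most $N-1$ real equations. Let $\mm$ be a real unit solution. The remaining grid frequencies obey $|\omega_\ell|\geq\omega_*$, where
\[
	\omega_*=2\pi\lfloor N/2\rfloor/L\in[\pi(N-1)/L,\,\pi).
\]
Now take $a=\lceil L/N\rceil\leq2K/s$ and $n=K-2a+1$. Convolving Dolph's window with a triangular filter gives a real $\uu$ with $K$ taps and
\[
	|U(\omega)|=\Big|\mathsf T_n\Big(\frac{\cos(\omega/2)}{\cos(\omega_*/2)}\Big)\Big|\,\Phi_a(\omega).
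\]
For $\omega_*\leq|\omega|\leq\pi$ we have $|U|\leq\Phi_a$. By \eqref{eq:local}, the numbers $\ch_\ell^T\mm$ have $\ell_2$ norm at most $2\sqrt N$ on each interval. We partition around $\ell_0=0$, and use \eqref{eq:decay} and the Cauchy--Schwarz inequality on each interval:
\[
	|\uu^T\Y\mm|\leq\Big(1+\sum_{i\geq1}\frac{C}{i^2}\Big)\,\sqrt s\Lambda\cdot2\sqrt N\leq C\sqrt{s/K}.
\]
The vectors $\uu,\mm$ do not depend on $\Y$, so \eqref{eq:dual} gives $d(\uu,\mm)\leq C\sqrt{s/K}$.

On the other hand, since $s\leq N$,
\[
	\frac{n\omega_*}{2}\geq\frac{\pi s}{2}\Big(1-\frac4s\Big)\Big(1-\frac1N\Big)\geq\frac{\pi s}{2}-\frac{5\pi}{2}.
\]
By \eqref{eq:cheb}, $\|\uu\|_2\geq|U(0)|/\sqrt K\geq c\,\er^{\pi s/2}/\sqrt K$. Normalizing $\uu$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lm:lower}}

Put $s_1=1+s$, so that $s_1\leq\log K$. By \eqref{eq:ratio}, it suffices to show that
\begin{equation}
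	\label{eq:twosided}
	c\,s_1^{-3/2}\er^{-\pi s/2}~\leq~\|\cA(\uu\mm^T)\|_2~\leq~C\sqrt{s_1}
	\quad\text{for all unit }\uu,\mm .
\end{equation}
Write $M=M(\uu)=\max_\omega|U(\omega)|\leq\sqrt K$. For fixed $\uu,\mm$, \eqref{eq:real} gives
\begin{equation}
	\label{eq:chi}
	\|\cA(\uu\mm^T)\|_2^2=\sum_ia_ig_i^2,\qquad\bm g=\Gm\mm,\quad\sum_ia_i=1,\quad0\leq a_i\leq M^2/L .
\end{equation}

\paragraph{The upper bound.}
The square root of \eqref{eq:chi} has mean at most one and is $\sqrt{K/L}$-Lipschitz in $\bm g$. Apply Proposition~\ref{prop:gauss}(i) with $t=C\sqrt N$ on a pair of $1/4$-nets, which together have at most $9^{2N}$ pairs of points. With probability at least $1-\er^{-N}$, all unit pairs obey $\|\cA(\uu\mm^T)\|_2\leq\rho:=C\sqrt{s_1}$.

\paragraph{Filters without a high peak.}
Consider the unit $\uu$ with $M^2\leq c_1L/(Ns_1)$, where $c_1$ is a small constant. Since $\|\bm a\|_2^2\leq M^2/L$, Proposition~\ref{prop:gauss}(iii) gives
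\[
	\Prob{\|\cA(\uu\mm^T)\|_2<1/2}\leq\er^{-L/(8M^2)}\leq\er^{-Ns_1/(8c_1)} .
\]
Take $1/(8\rho)$-nets of this set of filters and of the sphere of messages. They have at most $\er^{CNs_1}$ pairs of points. For $c_1$ small, the norm is at least $1/2$ on all of these pairs with probability at least $1-\er^{-N}$. The upper bound then shows that it is at least $1/4$ for all such $\uu$ and all unit $\mm$.

\paragraph{Filters with a high peak.}
Now suppose that $M^2>c_1L/(Ns_1)$, and put $\tau=\exp(-\pi s_1/2-2)\geq c/\sqrt K$. The set $\{\omega:|U(\omega)|>\tau M\}$ has measure greater than $2\pi s_1/K$. Otherwise Proposition~\ref{prop:remez} and \eqref{eq:cheb} would give, for large $K$,
\[
	M\leq\tau M\exp\Big(K\tan\frac{\pi s_1}{2K}\Big)\leq\tau M\exp\Big(\frac{\pi s_1}{2}+1\Big)<M .
\]

Divide $[0,\pi]$ into $J=\lceil2\pi K/\tau\rceil$ equal arcs. As $|U|$ is even, the set above meets at least $p=\lceil s_1J/K\rceil$ of them. Bernstein's inequality $|U'|\leq KM$ shows that $|U|\geq\tau M/2$ on the whole of each such arc. Note that $J\leq CK^{3/2}$ and $p\leq C\sqrt K\log K$.

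The interior of an arc contains at least $L/(2J)-1$ grid frequencies, and each of these has two rows of $\Gm$. So the number of rows belonging to any $p$ arcs is at least
\[
	\frac{s_1L}{K}-2p=N+\frac Ns-2p\geq N\Big(1+\frac1{2s_1}\Big)\geq N\Big(1+\frac1{5s_1}\Big)^2 ,
\]
where we used that $N\geq K$ is large. By Proposition~\ref{prop:gauss}(ii), the corresponding submatrix of $\Gm$ has smallest singular value at least $\sqrt N/(10s_1)$, except with probability $\exp(-N/(200s_1^2))$.

There are only $J^p\leq\exp(C\sqrt K\log^2K)$ choices of $p$ arcs. So the singular value bound holds for all of them, except with probability $\exp(-cN/\log^2N)$. On this event, \eqref{eq:real} gives
\[
	\|\cA(\uu\mm^T)\|_2^2\geq\frac1L\cdot\frac{\tau^2M^2}{4}\cdot\frac{N}{100s_1^2}\geq\frac{c\,\tau^2}{s_1^3}
\]
for all such $\uu$ and all unit $\mm$. This establishes \eqref{eq:twosided}. \qed

\subsection{Proof of Lemma~\ref{lm:cert}}

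Fix $\ww\in\R^L$ with $|W(\omega_\ell)|\leq1$ for all $\ell$. We will show that, with probability at least $1-\er^{-4(K+N)}$,
\begin{equation}
	\label{eq:onew}
	\|\Z^T\B^T\ww\|_2\leq\delta_0\|\Z\|_*\quad\text{for all }\Z\in\Null(\cA).
\end{equation}
The lemma will follow by applying this to finitely many $\ww$.

\paragraph{The certificates.}
Let $\chi(x)=\max(-1,\min(1,x))$, acting entrywise on vectors. For a standard Gaussian $g$, put $\chi_0=\E[g\chi(g)]=\Prob{|g|\leq1}>1/2$. For unit $\mm$, define $\Y_{\mm}$ by
\[
	\uu^T\Y_{\mm}\vv=\frac1{\chi_0L}\ip{\Delta_{\B\uu}\Gm\vv}{\Delta_{\ww}\,\chi(\Gm\mm)} .
\]
By \eqref{eq:real}, $\Y_{\mm}\in\Range(\cA^*)$. Since $\E[\chi(\Gm\mm)(\Gm\vv)^T]=\chi_0\ip{\mm}{\vv}\I$, the trace identity in \eqref{eq:real} gives $\E\Y_{\mm}=\B^T\ww\mm^T$.

Fix unit vectors $\uu,\vv$, and write
\[
	\uu^T\Y_{\mm}\vv=\sum_ia_i\,\chi(\ip{\bm\gamma_i}{\mm}),\qquad\bm a=\frac{1}{\chi_0L}\Delta_{\ww}^T\Delta_{\B\uu}\Gm\vv .
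\]
Each $a_i$ is a centered Gaussian that depends only on the rows in its block. If that block has frequency $\omega_\ell$, the standard deviation of $a_i$ is $\sigma_i=|W(\omega_\ell)U(\omega_\ell)|/(\chi_0L)$. Hence $\sum_i\sigma_i^2\leq4/L$.

Split the indices into two classes, each containing at most one index from every block. Within a class the terms are independent. For one class, set
\[
	S=\sup_{\|\mm\|_2=1}\sum_i\Big(a_i\chi(\ip{\bm\gamma_i}{\mm})-\E\big[a_i\chi(\ip{\bm\gamma_i}{\mm})\big]\Big).
\]
We symmetrize, and then apply the contraction inequality of Proposition~\ref{prop:contract} conditionally on $\Gm$, with $\varphi_i(x)=a_i\chi(x/a_i)$ (and $\varphi_i=0$ if $a_i=0$). This gives
\[
	\E S\leq2\E\Big\|\sum_i\epsilon_ia_i\bm\gamma_i\Big\|_2\leq2\Big(3N\sum_i\sigma_i^2\Big)^{1/2}\leq C\sqrt{N/L}.
\]

Next, reveal the blocks one at a time. Because $|\chi|\leq1$, the $i$th increment of the Doob martingale of $S$ has magnitude at most $|a_i|+\E|a_i|$. As $a_i$ is independent of the earlier blocks, the conditional moment generating function of this increment at $\theta$ is at most $\exp(C\theta^2\sigma_i^2)$. Therefore
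\[
	\Prob{S>\E S+C\sqrt{t/L}}\leq\er^{-t}.
\]
Take $t=C(K+N)$, and a union bound over the two classes and over $1/4$-nets for $\uu$ and $\vv$. With probability at least $1-\er^{-4(K+N)}$,
\[
	\sup_{\|\mm\|_2=1}\|\Y_{\mm}-\B^T\ww\mm^T\|\leq\delta_0 .
\]
Each $\Z\in\Null(\cA)$ is orthogonal to every $\Y_{\mm}$. So $|\ww^T\B\Z\mm|\leq\delta_0\|\Z\|_*$ for all unit $\mm$, which is \eqref{eq:onew}.

\paragraph{All channels.}
Take a $1/2$-net of the unit sphere of the norm $\hh\mapsto\max_\ell|H(\omega_\ell)|$ on $\R^K$, with at most $5^K$ points. Apply \eqref{eq:onew} to $\ww=\B\hh$ for each $\hh$ in the net. As $\hh\mapsto\|\Z^T\hh\|_2$ is a seminorm, we obtain $\|\Z^T\hh\|_2\leq2\mu_h\delta_0\|\Z\|_*$ whenever $\|\hh\|_2=1$.

\paragraph{The bound on $\eta$.}
Take a $1/2$-net of the unit sphere of the norm $\uu\mapsto L^{-1}\sum_\ell|U(\omega_\ell)|$, again with at most $5^K$ points. For each net point $\uu'$, apply \eqref{eq:onew} to the real vector $\ww$ with $W(\omega_\ell)=U'(\omega_\ell)/|U'(\omega_\ell)|$, where $U'$ here denotes the response of $\uu'$ and $0/0=0$. These vectors obey $\|\ww\|_2\leq1$. By Parseval's identity, every $\uu$ with $\|\uu\|_2=1$ has one of them with
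\[
	\ip{\ww}{\B\uu}\geq\frac1{2L}\sum_\ell|U(\omega_\ell)|\geq\frac\kappa2 .
\]
Let $\uu,\mm$ and $\Z\in\Null(\cA)$ attain $\|\uu\mm^T-\Z\|_*=\eta$. Then $\|\Z\|_*\leq2$, and so
\[
	\kappa/2\leq\ww^T\B\Z\mm+\eta\leq2\delta_0+\eta .
\]
We have used \eqref{eq:onew} at most $2\cdot5^K$ times, so the total failure probability is at most $\er^{-(K+N)}$. \qed

\section{Supporting Lemmas}

\begin{lem}
	\label{lm:window}
	Let $a\geq1$ and $n\geq2$ be integers, and put $D=2a+1$, $r=6n$ and $\nu_i=2\pi i/D$. There is a real even sequence $\bm\phi$, supported on $|t|\leq a$ and with $\phi[0]=1$, such that the functions
	\[
		p_i(\omega)=\frac1D\sum_t\phi[t]\,\er^{-\j(\omega-\nu_i)t},\qquad|i|\leq a,
	\]
	are nonnegative, sum to one, and obey, for every $\omega$,
	\[
		\sum_{i:~|\omega-\nu_i|\geq2\pi r/D}p_i(\omega)\leq10\cdot16^{-n}.
	\]
\end{lem}
\begin{proof}
	Let $b=\lfloor a/n\rfloor+1$. Then $\Psi=\Phi_b^{\,n}$ is a nonnegative even trigonometric polynomial of degree $n(b-1)\leq a$. Let $\bm\psi$ be its coefficient sequence, and set $\bm\phi=\bm\psi/\psi[0]$. Since $a<D$, we have $\sum_i\Psi(\omega-\nu_i)=D\psi[0]$ for all $\omega$, so the $p_i$ sum to one. Taking $\omega=0$ shows that $D\psi[0]\geq1$, and hence $0\leq p_i(\omega)\leq\Psi(\omega-\nu_i)$.

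	If $|\omega-\nu_i|=2\pi x/D$, then \eqref{eq:fejer}, together with $D\leq3a$ and $b>a/n$, gives
	\[
		p_i(\omega)\leq\Big(\frac{D}{2bx}\Big)^{2n}\leq\Big(\frac{r}{4x}\Big)^{2n}.
	\]
	The sum in question is therefore at most
	\[
		2\cdot16^{-n}\sum_{k\geq0}\Big(\frac r{r+k}\Big)^{2n}\leq2\cdot16^{-n}\Big(1+\frac r{2n-1}\Big)\leq10\cdot16^{-n}.\qedhere
	\]
\end{proof}

\begin{lem}
	\label{lm:kappa}
	Let $\B$ consist of the columns of the identity indexed by a uniformly random set $\Omega$ of size $K\leq L/32$. Then $\kappa^2\geq c/\log^3L$ with probability at least $1-C/L$.
\end{lem}
\begin{proof}
	We may assume that $L$ is large. Let $\bm F$ be the unitary DFT matrix. Haviv and Regev \cite[Theorem~3.7]{HR} show that for large $k$ and $L$ there is a $q\leq Ck\log^2k\log L$ with the following property. If $t_1,\ldots,t_q$ are independent and uniform on $\mathbb Z_L$, then with probability at least $1-2^{-c\log k\log L}$,
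	\[
		\sum_{i=1}^q|(\bm F^*\bm z)[t_i]|^2\leq\frac{2q}{L}\|\bm z\|_2^2\quad\text{for all $k$-sparse }\bm z\in\mathbb C^L .
	\]
	Choose $k=\lfloor cL/\log^3L\rfloor$ so that $q\leq L/8$. Draw independent batches of $q$ samples until the total number lies in $[L/8,L/4]$. With probability at least $1-C/L$, the inequality holds for every batch.

	We may realize $\Omega$ as the first $K$ distinct values in this sequence of samples, continued if necessary. The probability that it has to be continued is at most $\binom LK(K/L)^{L/8}\leq\er^{-cL}$. Outside these exceptional events, adding the batches gives $\sum_{t\in\Omega}|(\bm F^*\bm z)[t]|^2\leq\frac12\|\bm z\|_2^2$ for all $k$-sparse $\bm z$.

	By duality, every unit $\uu$ has at most half of its spectral energy on any $k$ grid frequencies. Outside its $k$ largest values, $|U(\omega_\ell)|\leq\sqrt{L/k}$. Hence $L^{-1}\sum_\ell|U(\omega_\ell)|\geq\frac12\sqrt{k/L}$.
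\end{proof}

\begin{thebibliography}{99}
\bibitem{ARR} A.~Ahmed, B.~Recht, and J.~Romberg, ``Blind deconvolution using convex programming,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, no.~3, 2014. Corrected version: arXiv:1211.5608.
\bibitem{CT} E.~Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, 2005.
\bibitem{CL} E.~Cand\`es and X.~Li, ``Solving quadratic equations via PhaseLift when there are about as many equations as unknowns,'' \emph{Found. Comput. Math.}, vol.~14, 2014.
\bibitem{RFP} B.~Recht, M.~Fazel, and P.~Parrilo, ``Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization,'' \emph{SIAM Review}, vol.~52, 2010.
\bibitem{LLB} Y.~Li, K.~Lee, and Y.~Bresler, ``Identifiability and stability in blind deconvolution under minimal assumptions,'' arXiv:1507.01308.
\bibitem{KK} M.~Kech and F.~Krahmer, ``Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems,'' arXiv:1603.07316.
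\bibitem{LS} S.~Ling and T.~Strohmer, ``Blind deconvolution meets blind demixing: Algorithms and performance bounds,'' \emph{IEEE Trans. Inform. Theory}, vol.~63, 2017.
\bibitem{JKS} P.~Jung, F.~Krahmer, and D.~St\"oger, ``Blind demixing and deconvolution at near-optimal rate,'' arXiv:1704.04178.
\bibitem{LLSW} X.~Li, S.~Ling, T.~Strohmer, and K.~Wei, ``Rapid, robust, and reliable blind deconvolution via nonconvex optimization,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~47, 2019.
\bibitem{CFWY} Y.~Chen, J.~Fan, B.~Wang, and Y.~Yan, ``Convex and nonconvex optimization are both minimax-optimal for noisy blind deconvolution under random designs,'' arXiv:2008.01724.
\bibitem{KKS} J.~Kostin, F.~Krahmer, and D.~St\"oger, ``How robust is randomized blind deconvolution via nuclear norm minimization against adversarial noise?'' arXiv:2303.10030.
\bibitem{LJ} K.~Lee and M.~Junge, ``RIP-like properties in subsampled blind deconvolution,'' arXiv:1511.06146.
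\bibitem{KS} F.~Krahmer and D.~St\"oger, ``On the convex geometry of blind deconvolution and matrix completion,'' arXiv:1902.11156.
\bibitem{Lj} L.~Ljung, \emph{System Identification: Theory for the User}, 2nd ed. Prentice Hall, 1999.
\bibitem{Do} C.~L. Dolph, ``A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level,'' \emph{Proc. IRE}, vol.~34, 1946.
\bibitem{TY} S.~Tikhonov and P.~Yuditskii, ``Sharp Remez inequality,'' \emph{Constr. Approx.}, vol.~52, 2020. arXiv:1809.09726.
\bibitem{RXH} B.~Recht, W.~Xu, and B.~Hassibi, ``Null space conditions and thresholds for rank minimization,'' \emph{Math. Program.}, vol.~127, 2011.
\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{DS} K.~Davidson and S.~Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
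\bibitem{LM} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, 2000.
\bibitem{Ve} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{HR} I.~Haviv and O.~Regev, ``The restricted isometry property of subsampled Fourier matrices,'' in \emph{Proc. SODA}, 2016. arXiv:1507.01768.
\end{thebibliography}

\end{document}
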